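\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}

\title{The Flow-induced Limit and the Optimal Gromov--Hausdorff Rate\\ for Nilpotent Cayley Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balls of radius $n$ in the Cayley graph of a nilpotent group converge, after rescaling, to the unit ball of a Carnot group. Gromov asked for the speed of this convergence in the Gromov--Hausdorff distance. Breuillard and Le Donne proved a power rate and conjectured that $n^{-1/2}$ holds for all nilpotent groups. We show that the conjecture fails in every step $r\ge3$, and that the optimal exponent in step $r$ is exactly $1/r$. In addition, every rational number in $(0,2/3]$ is the exact exponent of some nilpotent Cayley graph. We treat a word as a residual network and the Carnot group as its infinite-depth limit. The main tool is an inverse approximation theorem, which turns an arbitrary almost-isometry into a relation in the group.
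\end{abstract}

\section{Introduction}

A basic way to study a discrete group is to approximate it by a continuous space. Let $\Gamma$ be a torsion-free nilpotent group of step $r$, with a finite symmetric generating set $S$ and word metric $d_S$. Let $X_n$ be the ball of radius $n$, with the metric $d_S/n$. Pansu \cite{pansu} proved that $X_n$ converges to the unit ball $X_\infty$ of a sub-Finsler Carnot group, the asymptotic cone. Gromov \cite[Remark 2C2(a)]{gromov} asked for estimates of the Gromov--Hausdorff distance
\[
\eps_n(\Gamma,S)=d_{GH}(X_n,X_\infty).
\]
Denote by $\alpha_r$ the supremum of the $\alpha$ such that $\eps_n=O(n^{-\alpha})$ for every pair $(\Gamma,S)$ of step $r$.

Breuillard and Le Donne \cite{bld}, using work of Stoll \cite{stoll}, proved that $\alpha_1=1$, $\alpha_2=1/2$, and $\alpha_r\ge 2/(3r)$ for $r\geq3$. They conjectured that $\alpha_r=1/2$ for all $r\ge2$ \cite[Sections 1 and 2]{bld}. Later work improved the upper bounds on the error. Gianella \cite{gianella} obtained the exponent $1/r$ in the asymptotics of word balls; see \cite[Theorem 2.6]{bodart}. Quantitative versions for left-invariant metrics on Lie groups are given in \cite{ledonne,lnt}, and faster rates for special metrics in step two in \cite{tashiro,lnnr}. To our knowledge, the slowest Gromov--Hausdorff convergence in the literature is still the rate $n^{-1/2}$ of the step two example in \cite{bld}.

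In this paper we determine $\alpha_r$. We prove the following (Theorem~\ref{thm:main}).
\begin{enumerate}
\item For every $r\geq 3$ there is a four-generator group of step $r$ with $\eps_n\asymp n^{-1/r}$. Consequently $\alpha_r=1/r$ for all $r$, and the conjecture is false in every step $r\ge3$.
\item For every rational $\alpha\in(0,2/3]$ there is a nilpotent Cayley graph with $\eps_n\asymp n^{-\alpha}$.
\end{enumerate}

Our viewpoint comes from the work of E, Ma and Wu \cite{emw} on residual networks. They identify the limit of a long composition of near-identity maps as a flow, driven by a time-dependent distribution of layers. Their direct approximation theorem samples the layers from this distribution, and rests on a compositional law of large numbers. Their inverse theorem recovers the distribution from an arbitrary bounded approximating sequence, starting from a compactness argument. A rescaled word in $\Gamma$ is also a composition of near-identity maps, and $X_\infty$ is the set reached by the limiting flows. We prove a direct and an inverse theorem in this setting.

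The direct theorem recovers the upper bound $n^{-1/r}$, for which we claim no novelty. The inverse theorem is the new ingredient. The distance $d_{GH}$ is an infimum over all correspondences, so a large distortion of the natural map from $X_n$ to the cone does not give a lower bound. In \cite{bld} this is overcome with an explicit formula for the metric of the Heisenberg group. We need no such formula. We show, for every $(\Gamma,S)$, that any good correspondence forces closed polygons of the cone to be relations of $\Gamma$, up to a change of $O(1+n\eps_n)$ letters. Lower bounds then become an algebraic question.

Section~\ref{sec:flow} contains the two approximation theorems. In Section~\ref{sec:central} we apply them to central products of filiform groups.

\medskip
\noindent{\bf Notations}: We write $|g|_S=d_S(1,g)$ and $B_S(n)=\{g:|g|_S\le n\}$. The length of a word $W$ is $|W|$. Balls carry the restriction of the ambient metric. A correspondence between compact metric spaces $X,Y$ is a set $R\subset X\times Y$ that projects onto both factors. Its distortion is the supremum of $|d_X(x,x')-d_Y(y,y')|$ over $(x,y),(x',y')\in R$, and $2d_{GH}(X,Y)$ is the infimum of the distortions \cite[Theorem 7.3.25]{bbi}. Positive constants $c,C$ may depend on the group and its generators, but not on $n$.

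\section{The asymptotic cone as a flow-induced space}\label{sec:flow}

In this section $(\Gamma,S)$ is arbitrary. We state the results first and collect the proofs in Section~\ref{sec:proofs1}.

\subsection{Definition of the cone}

The group $\Gamma$ is a cocompact lattice in a simply connected nilpotent Lie group $G$. We identify $G$ with its Lie algebra $\fg$ by the exponential map, and fix a Euclidean norm $|\cdot|$ on $\fg$. Choose a decomposition $\fg=V_1\oplus\dots\oplus V_r$ such that $V_k\oplus\dots\oplus V_r$ is the $k$-th term of the lower central series. Let $\pi$ be the projection onto $V_1$, and let $\delta_t$ act on $V_k$ as multiplication by $t^k$. Put
\[
\iota_n=\delta_{1/n},\qquad x\circ_n y=\delta_{1/n}(\delta_nx\cdot\delta_ny).
\]
By the Baker--Campbell--Hausdorff formula, $x\circ_ny$ is a polynomial in $(x,y,1/n)$. Its limit $x*y$ is the law of the Carnot group $G_\infty$. The maps $\delta_t$ are automorphisms of $G_\infty$, and $V_1$ generates its Lie algebra. For each of these laws the identity is $0$, the inverse of $x$ is $-x$, and $\pi$ is a homomorphism.

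Let $P$ be the convex hull of $\pi(S)$. This polytope is the unit ball of a norm $\|\cdot\|_P$ on $V_1$. For $v\in V_1$ put $\Phi(z)v=\frac{d}{dt}\big|_{t=0}\,z*(tv)$, and consider the flow
\begin{equation}\label{eq:flow}
z(0)=0,\qquad \dot z(t)=\Phi(z(t))\,u(t),\qquad u(t)=\EE_{s\sim\rho_t}\pi(s).
\end{equation}
Here $\{\rho_t\}$ is a measurable family of probability distributions on $S$. Equivalently, $u$ is any measurable function with values in $P$.

\begin{definition}
The Pansu metric $d_\infty$ is the left-invariant metric on $G_\infty$ for which $d_\infty(0,x)$ is the least time in which \eqref{eq:flow} can reach $x$. Its closed unit ball about $0$ is $X_\infty$.
\end{definition}

This metric is proper and geodesic, induces the usual topology, and is multiplied by $t$ under $\delta_t$. The definitions give
\begin{equation}\label{eq:proj}
\|\pi(x)\|_P\le d_\infty(0,x),\qquad \|\pi(g)\|_P\le |g|_S .
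\end{equation}
We use Guivarc'h's estimates \cite{guivarch} (see also \cite{breuillard}): for $x\in G_\infty$ and $g\in\Gamma$, with components $x^{(k)},g^{(k)}\in V_k$,
\begin{equation}\label{eq:box}
d_\infty(0,x)\asymp\max_k|x^{(k)}|^{1/k},\qquad |g|_S\asymp\max_k|g^{(k)}|^{1/k}.
\end{equation}
On bounded sets we have $|(-x)\circ_ny|\le C|x-y|$ uniformly in $n$, and likewise for $*$. Hence, when $x,y,\iota_ng,\iota_nh$ lie in a fixed bounded set,
\begin{equation}\label{eq:holder}
d_\infty(x,y)\le C|x-y|^{1/r},\qquad \frac1n d_S(g,h)\le C|\iota_ng-\iota_nh|^{1/r}.
\end{equation}

\subsection{The compositional law of large numbers for words}

Fix $A\ge1$. For a word $s_1\cdots s_N$ in $S$ with $N\le An$, let $z_l=\iota_n(s_1\cdots s_l)$. These points stay in a bounded set by \eqref{eq:box}. Since $z_{l+1}=z_l\circ_n\iota_n s_{l+1}$ and $\iota_ns=\pi(s)/n+O(n^{-2})$,
\begin{equation}\label{eq:resnet}
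z_0=0,\qquad z_{l+1}=z_l+\frac1n\Phi(z_l)\pi(s_{l+1})+O(n^{-2}).
\end{equation}
Thus a word is a residual network whose layers are its letters, and \eqref{eq:flow} is its mean flow. For $u:[0,N/n]\to P$, define the discrepancy between the word and $u$ by
\[
\Delta=\max_{l\le N}\Big|\sum_{i=1}^l\pi(s_i)-n\int_0^{l/n}u(t)\,dt\Big|.
\]

\begin{proposition}\label{prop:lln}
Let $z(\cdot)$ solve \eqref{eq:flow}. There is a constant $C=C(\Gamma,S,A)$ such that
\[
|z_N-z(N/n)|\le \frac{C(1+\Delta)}{n}.
\]
Moreover, for every $u$ there is a word of length $N$ with $\Delta\le C$.
\end{proposition}

\begin{remark}
The proof uses the error decomposition of \cite{emw}, in which the fluctuation is evaluated along the mean flow. Independent sampling from $\rho_t$, as in \cite{emw}, gives $\Delta$ of order $\sqrt n$. We use instead a greedy rounding of the kind studied in \cite{tijdeman}. First order estimates for general differential inclusions are due to Sandberg \cite{sandberg}.
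\end{remark}

\subsection{Direct and inverse approximation theorems}

\begin{theorem}\label{thm:direct}
For all $g,h\in B_S(n)$,
\[
\Big|\frac1n d_S(g,h)-d_\infty(\iota_ng,\iota_nh)\Big|\le Cn^{-1/r}.
\]
The Hausdorff distance between $\iota_nB_S(n)$ and $X_\infty$ in $(G_\infty,d_\infty)$ is at most $Cn^{-1/r}$. In particular, $\eps_n\le Cn^{-1/r}$.
\end{theorem}

For the inverse theorem, we measure the error in units of letters:
\[
D_n=1+n\,\eps_n(\Gamma,S).
\]
By Theorem~\ref{thm:direct}, $D_n=o(n)$.

\begin{theorem}\label{thm:inverse}
Let $v_1,\dots,v_q$ be vertices of $P$, not necessarily distinct, and let $t_1,\dots,t_q>0$ satisfy
\[
(t_1v_1)*\cdots*(t_qv_q)=0 .
\]
Then there are $\lambda,C>0$ such that, for every sufficiently large $n$, there are words $W_1,\dots,W_q$ in $S$ with the following properties:
\begin{enumerate}
\item $W_1\cdots W_q=1$ in $\Gamma$;
\item $\big||W_i|-\lambda t_in\big|\le 2D_n$ for each $i$;
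\item all but at most $CD_n$ letters $s$ of $W_i$ satisfy $\pi(s)=v_i$.
\end{enumerate}
\end{theorem}

It matters that the number of exceptional letters is linear in $D_n$. The reason is that each facet of $P$ gives an open set on which $d_\infty(0,\cdot)$ is a linear function of $\pi$. Near the origin, $\pi$ can therefore be read from finitely many distances, without the loss of a root that occurs in \eqref{eq:holder}.

\subsection{Proofs}\label{sec:proofs1}

\subsubsection{Proof of Proposition~\ref{prop:lln}}

Let $u_l=n\int_{(l-1)/n}^{l/n}u(t)\,dt\in P$ and $e_l=z_l-z(l/n)$. The path $z(\cdot)$ stays in the ball of radius $A$, so it is Lipschitz for $|\cdot|$, uniformly in $u$. Subtracting \eqref{eq:flow} from \eqref{eq:resnet} gives $e_{l+1}=e_l+I_l+J_l+K_l$, where
\[
I_l=\frac1n\big(\Phi(z_l)-\Phi(z(l/n))\big)\pi(s_{l+1}),\qquad
J_l=\frac1n\Phi(z(l/n))\big(\pi(s_{l+1})-u_{l+1}\big),
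\]
and $|K_l|\le Cn^{-2}$. We have $|I_l|\le C|e_l|/n$. The matrices $\Phi(z(l/n))$ are bounded and have increments $O(1/n)$. Summation by parts therefore gives $|\sum_{l<k}J_l|\le C\Delta/n$ for all $k\le N$. Hence
\[
|e_k|\le\frac{C(1+\Delta)}n+\frac Cn\sum_{l<k}|e_l|,
\]
and the first claim follows from Gronwall's inequality.

For the second claim, write $u_l=\sum_s\mu_l(s)\pi(s)$ with $\mu_l$ a probability distribution on $S$. Put
\[
m_l(s)=\sum_{i\le l}\mu_i(s)-\#\{i\le l:s_i=s\},
\]
and choose $s_l$ inductively to maximize $m_{l-1}(s)+\mu_l(s)$. These numbers sum to $1$, so the maximum is positive. By induction $m_l(s)>-1$ for all $s$. Since $\sum_sm_l(s)=0$, we get $|m_l(s)|\le\#S$, and so $\Delta\le C$. \qed

\subsubsection{Proof of Theorem~\ref{thm:direct}}

Let $|g|_S=N\le2n$. Take a geodesic word for $g$, and let $u=\pi(s_l)$ on $[(l-1)/n,l/n)$. Then $\Delta=0$, and Proposition~\ref{prop:lln} gives a point $y$ with
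\begin{equation}\label{eq:d1}
d_\infty(0,y)\le|g|_S/n,\qquad |y-\iota_ng|\le C/n .
\end{equation}
Conversely, let $x$ lie in a fixed bounded set, and let $N=\lceil nd_\infty(0,x)\rceil$. Take a control that reaches $x$ in the least time, and extend it by zero to $[0,N/n]$. Proposition~\ref{prop:lln} gives $g'\in\Gamma$ with
\begin{equation}\label{eq:d2}
|g'|_S\le\lceil nd_\infty(0,x)\rceil,\qquad|\iota_ng'-x|\le C/n .
\end{equation}
The bound on the Hausdorff distance follows from \eqref{eq:d1}, \eqref{eq:d2} and \eqref{eq:holder}. Taking $x=\iota_ng$ in \eqref{eq:d2}, the same three estimates give
\[
\big||g|_S/n-d_\infty(0,\iota_ng)\big|\le Cn^{-1/r}\qquad\text{for } |g|_S\le2n.
\]
Now let $g,h\in B_S(n)$ and apply this to $g^{-1}h$. The point $\iota_n(g^{-1}h)=(-\iota_ng)\circ_n\iota_nh$ differs from $(-\iota_ng)*\iota_nh$ by $O(1/n)$. One more use of \eqref{eq:holder} finishes the proof. \qed

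\subsubsection{Proof of Theorem~\ref{thm:inverse}}

\noindent{\bf Step 1: Open sets on which the distance is linear.}
Each facet of $P$ has the form $P\cap\{\sigma=1\}$, where $\sigma$ is a linear functional with $\sigma\le1$ on $P$. There are finitely many such $\sigma$, and $\|v\|_P=\max_\sigma\sigma(v)$. Let $S_\sigma=\{s\in S:\sigma\pi(s)=1\}$, and let $M_\sigma\subset G_\infty$ be the semigroup of finite products
\begin{equation}\label{eq:semigroup}
(\tau_1\pi(s_1))*\cdots*(\tau_k\pi(s_k)),\qquad \tau_j\ge0,\quad s_j\in S_\sigma .
\end{equation}
Such a product $x$ is reached in time $\sum_j\tau_j=\sigma\pi(x)$. By \eqref{eq:proj},
\begin{equation}\label{eq:linear}
d_\infty(0,x)=\sigma\pi(x)\qquad\text{for }x\in M_\sigma .
\end{equation}

Krener's theorem \cite{krener} states that, for a bracket generating family of smooth vector fields, the set reached from a point by concatenating forward flows has nonempty interior. The set $\pi(S_\sigma)$ spans $V_1$, because its affine hull is a hyperplane that misses $0$. So $M_\sigma$ has nonempty interior. It is invariant under dilations, so we can fix an interior point $x_\sigma$ of the form \eqref{eq:semigroup} with $\sum_j\tau_j\le1$.

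By continuity there are $\eta>0$ and a neighborhood $U\subset X_\infty$ of $0$ such that, for every $\sigma$,
\begin{equation}\label{eq:U}
(-x^-)*x\in M_\sigma\quad\text{and}\quad(-x)*x^+\in M_\sigma
\qquad\text{if } x\in U,\ \ d_\infty(x^\pm,\pm x_\sigma)\le\eta .
\end{equation}
Fix $\lambda>0$ so small that all the points
\[
y_i=(\lambda t_1v_1)*\cdots*(\lambda t_iv_i),\qquad 0\le i\le q,
\]
lie in $U$. Since $\delta_\lambda$ is an automorphism, $y_q=y_0=0$.

The number $\lambda$ is now fixed, and the constant in property 3 will depend only on $\pi(S)$. It is therefore enough to show that every sequence $n\to\infty$ has a subsequence along which the conclusion eventually holds.

\medskip
\noindent{\bf Step 2: Normalizing the correspondence.}
Choose a correspondence $R_n\subset X_\infty\times B_S(n)$ such that
\begin{equation}\label{eq:dis}
|d_S(g,g')-nd_\infty(x,x')|\le2D_n\qquad\text{for }(x,g),(x',g')\in R_n .
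\end{equation}
We claim that, along a subsequence, we can also arrange
\begin{equation}\label{eq:normal}
\sup_{(x,g)\in R_n}d_\infty(x,\iota_ng)\to0 .
\end{equation}
A compactness argument of this kind is also used in \cite[Section 7]{bld}.

Pick maps $F_n:X_\infty\to B_S(n)$ with $(x,F_nx)\in R_n$. By Theorem~\ref{thm:direct}, the maps $\iota_nF_n$ change distances by $o(1)$, and their images lie within $o(1)$ of the compact set $X_\infty$. Pass to a subsequence that converges on a countable dense set. The limit extends to a distance preserving map $\phi:X_\infty\to X_\infty$, and comparison on finite nets shows that $\iota_nF_n\to\phi$ uniformly. A distance preserving map of a compact metric space into itself is onto \cite[Theorem 1.6.14]{bbi}. Hence $\{(\phi(x),g):(x,g)\in R_n\}$ is again a correspondence satisfying \eqref{eq:dis}. It satisfies \eqref{eq:normal} by Theorem~\ref{thm:direct}, because $d_S(g,F_nx)\le2D_n=o(n)$ for $(x,g)\in R_n$. From now on $R_n$ denotes this new correspondence.

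\medskip
\noindent{\bf Step 3: The correspondence preserves $\pi$.}
We show that, for large $n$,
\begin{equation}\label{eq:abel}
\big\|\pi(g^{-1}g')-n\big(\pi(x')-\pi(x)\big)\big\|_P\le10D_n
\quad\text{if }(x,g),(x',g')\in R_n,\ \ x,x'\in U .
\end{equation}
Fix $\sigma$. Using the representation \eqref{eq:semigroup} of $x_\sigma$, set
\[
h=s_1^{\lfloor n\tau_1\rfloor}\cdots s_k^{\lfloor n\tau_k\rfloor},\qquad m=\sum_j\lfloor n\tau_j\rfloor\le n .
\]
Then $h^{\pm1}\in B_S(n)$, $\sigma\pi(h)=m$, and $d_S(h^{-1},h)\le2m$. Proposition~\ref{prop:lln} with $\Delta=0$ shows that $\iota_n(h^{\pm1})\to\pm x_\sigma$. Choose $x^\pm$ with $(x^\pm,h^{\pm1})\in R_n$. By \eqref{eq:normal}, these points satisfy the condition in \eqref{eq:U} when $n$ is large.

Let $(x,g)\in R_n$ with $x\in U$. The two elements in \eqref{eq:U} and their product lie in $M_\sigma$. So \eqref{eq:linear} gives
\begin{equation}\label{eq:between}
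d_\infty(x^-,x)=\sigma\pi(x)-\sigma\pi(x^-),\qquad
d_\infty(x^-,x)+d_\infty(x,x^+)=d_\infty(x^-,x^+).
\end{equation}
Applying \eqref{eq:dis} to the three terms of the second identity, we get
\[
d_S(h^{-1},g)+d_S(g,h)\le d_S(h^{-1},h)+6D_n\le 2m+6D_n .
\]
On the other hand, \eqref{eq:proj} gives $d_S(h^{-1},g)\ge m+\sigma\pi(g)$ and $d_S(g,h)\ge m-\sigma\pi(g)$. Therefore
\[
0\le d_S(h^{-1},g)-m-\sigma\pi(g)\le6D_n .
\]
The first identity in \eqref{eq:between}, together with \eqref{eq:dis}, gives
\[
\big|d_S(h^{-1},g)-n\sigma\pi(x)+n\sigma\pi(x^-)\big|\le2D_n .
\]
Thus $\sigma(\pi(g)-n\pi(x))$ lies in an interval of length $10D_n$ that does not depend on $(x,g)$. Subtracting the values for two pairs and maximizing over $\sigma$ proves \eqref{eq:abel}.

\medskip
\noindent{\bf Step 4: Recovering the letters.}
Choose $g_i$ with $(y_i,g_i)\in R_n$ and $g_q=g_0$. Let $W_i$ be a geodesic word for $g_{i-1}^{-1}g_i$. Property 1 is immediate. Property 2 follows from \eqref{eq:dis}, since $d_\infty(y_{i-1},y_i)=\lambda t_i$.

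As $v_i$ is a vertex, there is a linear functional $\ell$ with $\ell(v_i)=1$ and $\ell<1$ on $P\setminus\{v_i\}$. In particular $|\ell|\le\|\cdot\|_P$. Summing over the letters of $W_i$ and using \eqref{eq:abel},
\[
\sum_{s\text{ in }W_i}\big(1-\ell\pi(s)\big)=|W_i|-\ell\pi(g_{i-1}^{-1}g_i)
\le(\lambda t_in+2D_n)-(\lambda t_in-10D_n)=12D_n .
\]
Every term is nonnegative. Since $S$ is finite, the terms with $\pi(s)\ne v_i$ are bounded below by a positive constant. This proves property 3. \qed

\section{Central products}\label{sec:central}

We now look for a group in which a closed polygon of the cone cannot be closed cheaply. As before, the proofs are at the end of the section.

\subsection{Definition of the groups}

For $k\ge1$, let $L_k$ be the set of pairs $(f,y)$ with $f\in\RR[\xi]/(\xi^k)$ and $y\in\RR$, with the product
\[
(f,y)(f',y')=(f+e^{y\xi}f',\,y+y').
\]
This is the model filiform group of step $k$. For $k=1,2,3$ it is the plane, the Heisenberg group and the Engel group. It is a Carnot group, in which $y$ has degree $1$ and the coefficient of $\xi^j$ has degree $j+1$.

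The elements $a=(0,1)$ and $b=(1,0)$ generate a lattice $\Lambda_k$. With $\omega=e^\xi-1$, it consists of the pairs with $y\in\ZZ$ and $f\in\ZZ+\ZZ\omega+\dots+\ZZ\omega^{k-1}$. We write $|g|$ for the word length of $g\in\Lambda_k$ in $a^{\pm1},b^{\pm1}$, and $d_k$ for the corresponding Pansu metric on $L_k$. Explicitly, $d_k$ is the least length $\int(|\dot y|+|\beta|)\,dt$ of a path with $\dot f=\beta(t)e^{y(t)\xi}$. For $k\ge2$ the center of $L_k$ consists of the elements $\zeta_k^t=(t\xi^{k-1},0)$, and $\zeta_k^t\in\Lambda_k$ exactly when $t\in\ZZ$.

\begin{definition}
For $2\le p<r$, let
\[
G_{p,r}=(L_p\times L_r)/\{(\zeta_p^t,\zeta_r^{-t}):t\in\RR\},\qquad
\Gamma_{p,r}=(\Lambda_p\times\Lambda_r)/\langle(\zeta_p,\zeta_r^{-1})\rangle .
\]
Let $S=\{a_1^{\pm1},b_1^{\pm1},a_2^{\pm1},b_2^{\pm1}\}$, where $a_i,b_i$ are the generators of the $i$-th factor.
\end{definition}

The group $\Gamma_{p,r}$ is a lattice in the simply connected group $G_{p,r}$ of step $r$. The bracket that produces the center of the first factor has degree $p$, but its value lies in the $r$-th term of the lower central series. It therefore vanishes in the limit, and the other brackets are unchanged. Since $P$ is the unit ball of $\ell^1$ in $\RR^4$, we obtain
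\begin{equation}\label{eq:cone}
G_\infty=L_{p-1}\times L_r,\qquad d_\infty=d_{p-1}+d_r .
\end{equation}

\begin{remark}
These central products were studied, with a different indexing, by Llosa Isenrich, Pallier and Tessera \cite{lpt}. They used Dehn functions to distinguish such groups from their cones, and deduced that the additive error of a sublinear bilipschitz equivalence \cite{cornulier} between the two is at least a small power of the radius. We take the groups from their work. Our lower bound does not use Dehn functions.
\end{remark}

\subsection{Estimates of the Gromov--Hausdorff distance}

To get matching upper bounds, we first compare the two metrics on a single factor. Bodart \cite{bodart} showed that differences of this type can be unbounded already in the Engel group.

\begin{proposition}\label{prop:filiform}
For every $k\geq1$ and all $g\in\Lambda_k$,
\[
d_k(1,g)\le|g|\le d_k(1,g)+C_k\big(1+d_k(1,g)\big)^{1/3}.
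\]
\end{proposition}

\begin{theorem}\label{thm:central}
Let $2\le p<r$. For all sufficiently large $n$,
\[
c\,n^{-(r-p)/r}\le\eps_n(\Gamma_{p,r},S)\le C\big(n^{-(r-p)/r}+n^{-2/3}\big).
\]
\end{theorem}

The smallest example is $\Gamma_{2,3}$, a lattice in a group of dimension six. A square in the directions $a_1,b_1$ closes up in the cone. In the group, the square of side $n$ ends at $\zeta_3^{n^2}$, which has word length of order $n^{2/3}$. The inverse theorem shows that no choice of correspondence can hide this gap.

We can now state the main result.

\begin{theorem}\label{thm:main}
For every $r\ge3$ we have $\eps_n(\Gamma_{r-1,r},S)\asymp n^{-1/r}$, and for every $r\geq1$,
\[
\alpha_r=\frac1r .
\]
Moreover, for every rational $\alpha\in(0,2/3]$ there are $p,r$ with $\eps_n(\Gamma_{p,r},S)\asymp n^{-\alpha}$.
\end{theorem}

The slow convergence is not caused by discreteness. The exponent $1/r$ also cannot be improved for left-invariant metrics on Lie groups, the setting of \cite{ledonne,lnt}.

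\begin{proposition}\label{prop:lie}
Let $r\ge3$, and let $d$ be the left-invariant sub-Finsler metric on $G_{r-1,r}$ obtained as the quotient of $d_{r-1}+d_r$. The Gromov--Hausdorff distance between $X_\infty$ and the ball of radius $n$, with the metric $d/n$, is of order $n^{-1/r}$.
\end{proposition}

\subsection{Proofs}

\subsubsection{Proof of Proposition~\ref{prop:filiform}}

The first inequality holds because a word defines a path of the same length. For the second, let $g=(f,y)$ and take a shortest path to $g$. Put $Y=\int|\dot y|\,dt$ and $B=\int|\beta|\,dt$, so that $Y+B=d_k(1,g)$. Let $J$ be the range of $y(t)$. Since $f=\int\beta(t)e^{y(t)\xi}dt$, Carath\'eodory's theorem, applied to the compact set $\{\pm e^{t\xi}:t\in J\}\subset\RR^k$, gives
\[
f=\sum_{i=0}^km_ie^{y_i\xi},\qquad y_i\in J,\qquad\sum_i|m_i|\le B .
\]
Write $y_i=n_i+\theta_i$ with $n_i\in\ZZ$ and $0\le\theta_i<1$. We have
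\[
m_ie^{\theta_i\xi}=\sum_{j<k}m_i\binom{\theta_i}{j}\omega^j .
\]
Round each coefficient to a nearest integer $c_{ij}$, and let $f_i=\sum_{j<k}c_{ij}\omega^j$. Set $c_{i1}=0$ if $k=1$. The terms with $j\le1$ are represented by the word $b^{c_{i0}-c_{i1}}ab^{c_{i1}}a^{-1}$. Its length is at most $|m_i|(1-\theta_i)+|m_i|\theta_i+C$. The remaining terms have coefficients $O(1+B)$ and lie in degrees at least three. By \eqref{eq:box},
\begin{equation}\label{eq:fi}
|(f_i,0)|\le|m_i|+C(1+B)^{1/3}.
\end{equation}

It remains to correct the rounding error $\varphi=f-\sum_ie^{n_i\xi}f_i$. Put
\[
y_-=\lfloor\min J\rfloor,\qquad y_+=\lceil\max J\rceil+2k,\qquad M=\lfloor(y_+-y_-)/k\rfloor\ge2 .
\]
We claim that $\varphi$ is a sum of at most $C$ terms $\pm e^{l\xi}$, with integers $l\in[y_-,y_+]$. We use iterated differences, as in the easier Waring problem \cite{wright}.

The element $\psi=e^{-y_-\xi}\varphi$ is an integer combination of powers of $\omega$. It is also a sum of $k+1$ bounded polynomials, each multiplied by $e^{(n_i-y_-)\xi}$. So its coefficient of $\xi^j$ is $O(M^j)$ for each $j$. Let $\gamma\xi^j$ be its lowest nonzero term. Then $\gamma$ is an integer. Its expansion in base $M$ writes it as a sum of at most $C$ products $\pm h_1\cdots h_j$, with integers $0\le h_1,\dots,h_j\le M$. For each product, subtract from $\psi$ the element
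\[
\pm(e^{h_1\xi}-1)\cdots(e^{h_j\xi}-1)=\pm h_1\cdots h_j\,\xi^j+\text{higher terms}.
\]
Empty products are equal to $1$. This element is a sum of $2^j$ terms $\pm e^{l\xi}$ with $0\le l\le kM$, and its coefficient of $\xi^i$ is $O(M^i)$ for each $i$. The subtraction removes the term $\gamma\xi^j$, and it preserves integrality and the form of the coefficient bounds. After at most $k$ rounds nothing is left, which proves the claim.

Take a word in $a^{\pm1}$ that walks from $0$ to $y$ and visits $y_-$ and $y_+$, in the order in which $y(t)$ visits the ends of $J$. It can be chosen of length at most $Y+C$. At a visit to $n_i$, insert a shortest word for $(f_i,0)$. For each term $\pm e^{l\xi}$ of $\varphi$, insert $b^{\pm1}$ at a visit to $l$. The resulting word represents $g$. By \eqref{eq:fi}, its length is at most $Y+B+C(1+B)^{1/3}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:central}}

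\noindent{\bf The lower bound.}
Let $w(a,b)=[a,[a,\dots,[a,b]\dots]]$, with $p-1$ brackets, where $[g,h]=ghg^{-1}h^{-1}$. In every $L_k$ we have $[a^m,(f,0)]=((e^{m\xi}-1)f,0)$, and hence
\[
w(a^m,b^m)=\big(m(e^{m\xi}-1)^{p-1},\,0\big).
\]
This element is trivial in $L_{p-1}$ and equals $\zeta_p^{m^p}$ in $L_p$. By \eqref{eq:cone}, the letters of $w(a_1,b_1)$ trace a closed polygon in $G_\infty$. Its sides have length one, and their directions are vertices of $P$.

Apply Theorem~\ref{thm:inverse} to this polygon, and put $m=\lfloor\lambda n\rfloor$. The map $\pi$ is injective on $S$. We therefore obtain a word $W$ that is trivial in $\Gamma_{p,r}$ and differs from $w(a_1^m,b_1^m)$ by at most $CD_n$ insertions and deletions of letters. Let $W'$ consist of the letters $a_1^{\pm1},b_1^{\pm1}$ of $W$, in their order, and let $W''$ consist of the others. Then $|W''|\le CD_n$, and $W'$ still differs from $w(a_1^m,b_1^m)$ by at most $CD_n$ insertions and deletions. Since $W$ is trivial in $\Gamma_{p,r}$, there is an integer $j$ with
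\[
W'=\zeta_p^{\,j}\ \text{ in }\Lambda_p,\qquad W''=\zeta_r^{-j}\ \text{ in }\Lambda_r .
\]
The second identity and \eqref{eq:box} give
\begin{equation}\label{eq:jupper}
|j|\le CD_n^{\,r}.
\end{equation}

For a word in $a^{\pm1},b^{\pm1}$, the coefficient of $\xi^{p-1}$ in its value is $\sum\pm y^{p-1}/(p-1)!$. The sum runs over the letters $b^{\pm1}$, and $y$ is the total exponent of $a$ before that letter. Suppose the word has length $O(n)$. Inserting or deleting $b^{\pm1}$ changes the sum by $O(n^{p-1})$. Inserting or deleting $a^{\pm1}$ changes each of $O(n)$ terms by $O(n^{p-2})$. Since $D_n=o(n)$, all intermediate words between $w(a_1^m,b_1^m)$ and $W'$ have length $O(n)$, and
\[
|j-m^p|\le CD_nn^{p-1}=o(n^p).
\]
Thus $j\ge cn^p$ for large $n$. With \eqref{eq:jupper}, this gives $1+n\eps_n=D_n\ge cn^{p/r}$, and the lower bound follows.

\medskip
\noindent{\bf The upper bound.}
Let $\Gamma'=\Lambda_{p-1}\times\Lambda_r$, with the same four generators, and let $X_n'$ be its rescaled ball. Both $\Gamma_{p,r}$ and $\Gamma'$ are quotients of $\Lambda_p\times\Lambda_r$. The kernels are generated by $(\zeta_p,\zeta_r^{-1})$ and by $(\zeta_p,1)$, respectively.

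Let $W$ be a word of length at most $2n$. Let $\widetilde W$ be a geodesic word with the same value in one of the two quotients. In $\Lambda_p\times\Lambda_r$, the word $\widetilde W^{-1}W$ equals $(\zeta_p^j,\zeta_r^{-j})$ or $(\zeta_p^j,1)$. Its length is at most $4n$, so \eqref{eq:box} in $\Lambda_p$ gives $|j|\le Cn^p$. In the other quotient it equals $\zeta_r^{\pm j}$, which has length at most $Cn^{p/r}$. Hence the word lengths of the values of $W$ in the two groups differ by at most $Cn^{p/r}$. Now let two elements correspond when they are the values of a common word of length at most $n$. This correspondence shows that
\begin{equation}\label{eq:twogroups}
d_{GH}(X_n,X_n')\le Cn^{-(r-p)/r}.
\end{equation}

Next, $\Gamma'$ is a cocompact lattice in $G_\infty$, and its word metric $d'$ is the sum of those of its factors. By Proposition~\ref{prop:filiform},
\begin{equation}\label{eq:third}
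d_\infty\le d'\le d_\infty+C(1+d_\infty)^{1/3}\qquad\text{on }\Gamma'.
\end{equation}
So the word ball of radius $n$ is contained in the $d_\infty$-ball of radius $n$, and the inclusion changes distances by $O(n^{1/3})$. Its image is also $O(n^{1/3})$-dense. Indeed, move a point of the $d_\infty$-ball along a geodesic until it lies within $n-C'n^{1/3}$ of the origin, and take a nearest lattice point. For a sufficiently large constant $C'$ and large $n$, \eqref{eq:third} puts this lattice point in the word ball. Rescaling gives $d_{GH}(X_n',X_\infty)\le Cn^{-2/3}$. Together with \eqref{eq:twogroups}, this proves the upper bound. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

If $(r-p)/r\le2/3$, the two bounds of Theorem~\ref{thm:central} have the same order. For $r\ge3$, the choice $p=r-1$ gives $\eps_n\asymp n^{-1/r}$, so $\alpha_r\le1/r$. Theorem~\ref{thm:direct} gives $\alpha_r\ge1/r$. The values $\alpha_1=1$ and $\alpha_2=1/2$ are those of \cite[Section 2 and Proposition 5.2]{bld}. Finally, for a rational $\alpha\in(0,2/3]$, write $1-\alpha=p/r$ with $p\ge2$, not necessarily in lowest terms, and apply Theorem~\ref{thm:central}. \qed

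\subsubsection{Proof of Proposition~\ref{prop:lie}}

Let $p=r-1$ and $g\in\Gamma_{p,r}$. The number $d(1,g)$ is the least distance from the identity to a lift of $g$ in $L_p\times L_r$. Likewise, $|g|_S$ is the least word length of a lift in $\Lambda_p\times\Lambda_r$. Every lift of the first kind is a lift of the second kind multiplied by $(\zeta_p^t,\zeta_r^{-t})$ with $|t|\le1$. Hence Proposition~\ref{prop:filiform} gives $d\le d_S\le d+C(1+d)^{1/3}$ on $\Gamma_{p,r}$. By the argument that follows \eqref{eq:third}, the rescaled $d$-ball is within $O(n^{-2/3})$ of $X_n$ in the Gromov--Hausdorff distance. Since $1/r<2/3$, the claim follows from Theorem~\ref{thm:main}. \qed

\section{Concluding remarks}

In coordinates, words approximate flows with error $1/n$ in every nilpotent group. Converting this error into a distance costs an $r$-th root. The results above show that in general this loss cannot be avoided, by better sampling or by any other correspondence between the two spaces.

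Our examples use the fact that $G$ and $G_\infty$ satisfy different relations. They give no information about the best exponent among lattices in Carnot groups, or about the error term for the volume of balls. The inverse theorem uses the facets of the limit norm, so it does not cover left-invariant Riemannian metrics. The restriction $\alpha\le2/3$ in Theorem~\ref{thm:main} comes only from Proposition~\ref{prop:filiform}. We do not know whether an exact exponent can lie in $(2/3,1)$, or whether it can be irrational.

\end{document}
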